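# The Price of Budget Balance in Online Mechanism Design with a Known Population

Claude

*Autonomous unpublished manuscript*

## Abstract

The online VCG mechanisms of Parkes and Singh avoid a deficit when no agent's arrival helps the others. In a known population an arrival can help, because the center can stop holding resources for that agent. We ask what budget balance then costs. There are $N$ agents with independent types and non-negative values, each turning up with probability at most $p$, and feasibility does not depend on reports. Suppose agents can watch the environment and the center's decisions, but not each other's reports. Then the largest fraction of the optimal MDP value that a Bayes-Nash truthful, individually rational mechanism can guarantee without an expected deficit is exactly $1/(1+p+\cdots+p^{N-1})$. If agents see nothing before reporting and can be excluded from service, the best guarantee valid for all $N$ and $p$ is exactly $1/2$.

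## 1 Introduction

In online mechanism design a center makes a sequence of decisions for agents who come and go, and who can hide their presence as well as misstate their values. Parkes and Singh [1] model the center's problem as a Markov Decision Process (MDP) and implement its optimal policy with VCG payments. They derive budget balance from a *no-positive-externalities* condition, which looks harmless when agents merely compete for resources.

But in their model arrival times are part of the independently drawn types. If the population is known, as with registered bidders or subscribers, then each arrival also announces that one fewer agent is still to come. This news is useful to everybody else. An agent who withholds it keeps resources on hold for free, and may have to be paid to give them up. We ask how much value a center must sacrifice if it cannot run a deficit.

Let each of $N$ agents turn up with probability at most $p$, let $V^*$ be the optimal MDP value, and write

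$$\Gamma_N(p)=1+p+\cdots+p^{N-1}.$$

We assume finite independent types, non-negative values, and feasible decisions that do not depend on reports. We obtain three answers for Bayes-Nash truthful, individually rational mechanisms.

**efficient mechanisms.** The delayed VCG mechanism loses at most $\min\{N-1,\,p/(1-p)\}\,V^*$ in expectation. For $p=1$, a deficit arbitrarily close to $(N-1)V^*$ can be unavoidable, even with one item, two periods and i.i.d. types.

**open markets.** If waiting agents see the environment and past decisions, but not other agents' reports, the best guarantee without a deficit is exactly $V^*/\Gamma_N(p)$. The fraction tends to one in the Poisson limit $p=\lambda/N$. When everyone is sure to come it is $1/N$, so that in the worst case nothing beats listening to one random agent.

**sealed markets.** If agents see nothing before they report and can be excluded from service, then $V^*/2$ is always attainable. No larger constant works for all $N$.

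Our main contribution is the exact bound for open markets and the mechanism that attains it, which we call the *stand-in mechanism*. It never pays an agent and never charges more than the agent's reported value. The matching impossibility allows arbitrary payments and asks only that they balance in expectation.

### 1.1 Related Work

The delayed VCG mechanism is due to Friedman and Parkes [2], and its MDP analysis to [1]. The closest work is by Gershkov, Moldovanu and Strack [3]. They study the efficient allocation of one object when the planner learns from strategically timed arrivals, and characterize the payments that control the resulting informational externalities. The observation that such externalities call for rewarding early arrival is theirs; see also [4] on learning from values. Cavallo, Parkes and Singh [5] avoid the issue through a conditional independence assumption on arrivals. Deficits in two-sided trade go back to Myerson and Satterthwaite [6], and Garrett [7] studies them under uncertain arrival. Our market has no privately informed seller. We know of no earlier bound on the welfare cost of budget balance for general MDPs with informative arrivals.

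Replacing agents by surrogate types, priced by the dual of an assignment program, comes from the static reductions of Hartline, Kleinberg and Malekian [8] and Bei and Huang [9]. Banihashem et al. [10] turn online algorithms into pricing mechanisms for buyers who are served in a given order. Our agents choose when to act and can react to one another's surrogates, so the surrogate distribution has to be restored online.

## 2 Preliminaries

There are periods $1,\dots,T$ and $N\ge2$ agents. Agent $i$ has either a type $\theta_i=(a_i,d_i,v_i)$ from a finite set $\Theta_i$, or the null type $\emptyset$, which means that it never comes. We write $a(\theta)$ for the arrival period of $\theta$, with $a(\emptyset)=T+1$. Types are independent, with known distributions $f_i$ that are positive on $\Theta_i$. An instance has *turnout at most* $p\in(0,1]$ if $f_i(\Theta_i)\le p$ for all $i$. A fixed set of i.i.d. agents who all arrive is the case $p=1$.

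Period $t$ begins with a shock $\omega_t$ from a finite set. The sequence $\omega$ has a known distribution, independent of types and decisions. Reports are then received, and the center chooses $k_t$ from a finite non-empty set $K_t(\omega_{\le t},k_{<t})$. These sets do not depend on reports. This restricts the model of [1], and lets the center stall, ignore a report, or act on an invented one. The value $v_i(k)\ge0$ depends only on decisions in $[a_i,d_i]$, and the null type has value zero. Utility is value minus payment.

A policy chooses $k_t$ from the shocks and arrivals so far. Fix a deterministic optimal policy $\pi^*$, extended arbitrarily to histories of probability zero, and let $k^*(\omega,\theta)$ be its decisions. Put $V_i^*=E\,v_i(k^*(\omega,\theta))$ and $V^*=\sum_iV_i^*$.

In a mechanism, agent $i$ may send one report, in any period $t\ge a_i$, claiming a type in $\Theta_i$ that arrives at $t$. An agent that never reports neither pays nor is paid. Mechanisms may randomize, and payments may depend on the whole history.

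**Definition 1 (open and sealed markets)** *In an open market, an agent deciding whether and what to report in period $t$ sees $\omega_{\le t}$ and $k_{<t}$. In a sealed market it sees only its own type and the time.*

**Definition 2 (truthful)** *A mechanism is truthful if, when the others report their types on arrival, every type maximizes its expected utility by doing so too. The comparison is with all strategies based on what the agent sees, including never reporting.*

Silence yields non-negative utility, so this definition includes interim individual rationality. A strategy can be changed at one information set, so the definition also holds conditionally on what the agent has seen.

The *welfare* of a truthful mechanism is its expected total value, and the mechanism is *efficient* if this equals $V^*$. Its *deficit* is the expected net amount it pays out, which equals total expected utility minus welfare.

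**Definition 3 (budget-balanced, subsidy-free)** *A mechanism is budget-balanced if its deficit is at most zero. It is subsidy-free if every payment lies between zero and the agent's reported value for the realized decisions.*

A subsidy-free mechanism is both budget-balanced and ex post individually rational. The next property is needed only for the mechanism of Section 5.

**Definition 4 (excludable)** *An instance is excludable if each decision gives each agent a private outcome, an agent's value depends only on its own outcomes and is zero if it receives none, and the center can withhold any outcome without affecting the other outcomes or later feasible sets.*

**Example.** (Preparation) There are two periods. In period 1 the center prepares to serve one named agent $k_1$, who need not have arrived. In period 2 a shock $c$, uniform on $\{1,\dots,m\}$, determines which variant of the service is available. The center may deliver that variant to $k_1$, and to nobody else. For instance, a clinic might do the paperwork for one patient before learning which appointment will fall free. This domain is excludable.

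## 3 The Deficit of the Delayed VCG Mechanism

We first measure the cost of insisting on efficiency. The delayed VCG mechanism follows $\pi^*$ and finally charges agent $i$

$$\sum_{j\ne i}\hat v_j\big(k^*(\omega,\emptyset,\hat\theta_{-i})\big)-\sum_{j\ne i}\hat v_j\big(k^*(\omega,\hat\theta)\big),$$

where hats denote reports and silence is recorded as $\emptyset$.

**Theorem 1** *With turnout at most $p$, the delayed VCG mechanism is efficient and truthful in open and sealed markets. Its deficit is at most $\min\{N-1,\,p/(1-p)\}\,V^*$.*

**Proof.** Truthfulness follows as in [1]. An agent's utility is the total true value minus a term it cannot affect. The center could carry out a profitable deviation on the agent's behalf, and so improve on $\pi^*$.

Let $W_i=V^*-V_i^*$ be the expected value of the agents other than $i$. Let $W_i^0$ be their expected value when $i$ never reports. The deficit is $\sum_i(W_i-W_i^0)$, which is at most $\sum_iW_i=(N-1)V^*$.

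Now let $p<1$ and $p_i=f_i(\Theta_i)$. Agents with $p_i=0$ contribute nothing. For any other agent, let $W_i^1$ be the others' expected value given that $i$ comes, so that $W_i=(1-p_i)W_i^0+p_iW_i^1$. The center could ignore $i$ and give $\pi^*$ a type drawn from $f_i$ conditioned on $\Theta_i$. Hence $W_i^1\le V^*$, and

$$(1-p_i)(W_i-W_i^0)=p_i(W_i^1-W_i)\le p_iV_i^*.$$

Divide by $1-p_i$ and sum over $i$. $\square$

For $p=1$ no other payment rule does better in the worst case, even in the simplest auction.

**Theorem 2** *For every $N\ge2$ and $\gamma>0$ there is a single-item instance, with two periods, no shocks, i.i.d. types and $p=1$, in which every efficient truthful mechanism has deficit at least $(N-1-\gamma)V^*$. This holds even in a sealed market.*

**Proof.** An agent values the item if it receives it while present. For small $\varepsilon>0$, use the following types.

| type | $(a,d)$ | value | probability |
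|---|---|---|---|
| impatient | $(1,1)$ | $1$ | $1-\varepsilon-2\varepsilon^2$ |
| patient | $(1,2)$ | $1-\varepsilon$ | $\varepsilon$ |
| low | $(2,2)$ | $\varepsilon$ | $\varepsilon^2$ |
| high | $(2,2)$ | $4$ | $\varepsilon^2$ |

An efficient mechanism decides optimally at every history of positive probability. Fix $i$, and consider the event that all other agents are impatient, which has probability at least $1-3N\varepsilon$. On this event, if $i$ is silent in period 1, holding the item is worth more than 2. The item is therefore held, and goes to $i$ when it reports. If instead $i$ reports the patient type, the item goes to an impatient agent.

A low report thus wins with probability at least $1-3N\varepsilon$. By individual rationality it costs at most $\varepsilon$ in expectation. A patient agent can wait and make this report, so its utility is at least $1-(3N+2)\varepsilon$. A patient report wins with probability at most $3N\varepsilon$. It must therefore receive an expected transfer of at least $1-(6N+2)\varepsilon$.

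An impatient agent can claim to be patient and collect this transfer. Total expected utility is consequently at least $N(1-3\varepsilon)(1-(6N+2)\varepsilon)$. As $\varepsilon\to0$ this tends to $N$, while $V^*$ tends to 1. $\square$

So with a known population, competition for a resource is not enough to make efficiency, truthfulness, individual rationality and budget balance compatible.

## 4 The Stand-In Mechanism

We now construct an optimal mechanism for open markets. The center runs $\pi^*$ on a profile $s=(s_1,\dots,s_N)$ of *stand-in* types. Some agents may buy their stand-ins, at a time of their choosing. The stand-ins of the other agents are invented so as to cancel the bias that these purchases create.

The *environment* of agent $i$ is $z=(\omega,s_{-i})$. Let $Q_i$ be the distribution under which $\omega$ has its given law and the $s_j$ are independent draws from $f_j$. Let $Z_i$ be its support. Write $z^t$ for the part of $z$ known at the start of period $t$, namely $\omega_{\le t}$ and the stand-ins that arrived before $t$.

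**Definition 5 (plan)** *A plan for agent $i$ is a map $\sigma:Z_i\to\Theta_i\cup\{\emptyset\}$ such that, for each $s\in\Theta_i$, whether $\sigma(z)=s$ is determined by $z^{a(s)}$. The set of plans with $a(\sigma(z))\ge a$ for all $z$ is denoted $\Sigma_i(a)$.*

For a type $\theta$ with valuation $v$, put $w(\theta,\sigma,z)=v(k^*(\omega,\sigma(z),s_{-i}))$. Assign to each $\theta\in\Theta_i$ a distribution $y_i(\theta,\cdot)$ on $\Sigma_i(a(\theta))$ by solving the finite linear program

$$
\begin{aligned}
\max\quad&\sum_{\theta,\sigma}f_i(\theta)\,y_i(\theta,\sigma)\,E_{Q_i}\,w(\theta,\sigma,z)\\
\text{s.t.}\quad&D_i(s,z):=\sum_{\theta,\sigma}f_i(\theta)\,y_i(\theta,\sigma)\,\mathbf 1[\sigma(z)=s]\le f_i(s)\qquad(s\in\Theta_i,\ z\in Z_i).
\end{aligned}\tag{1}
$$

The demand $D_i(s,z)$ depends on $z$ only through $z^{a(s)}$, so there is one constraint for each pair $(s,z^{a(s)})$. The null stand-in is not rationed.

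**Lemma 1 (supporting prices)** *Program (1) has value at least $V_i^*$. For an optimal $y_i$ there are prices $q_i(s,z)\ge0$, depending only on $(s,z^{a(s)})$ and with $q_i(\emptyset,z)=0$, such that each plan in the support of $y_i(\theta,\cdot)$ maximizes*

$$E_{Q_i}\big[w(\theta,\sigma,z)-q_i(\sigma(z),z)\big]\quad\text{over }\sigma\in\Sigma_i(a(\theta)).\tag{2}$$

**Proof.** Giving each $\theta$ the constant plan $\sigma\equiv\theta$ is feasible and has value $V_i^*$. Take optimal dual multipliers $\lambda(s,z^{a(s)})\ge0$ for the demand constraints, and set $q_i(s,z)=\lambda(s,z^{a(s)})/Q_i(z^{a(s)})$. Up to a constant, the Lagrangian is the sum of the expressions in (2), weighted by $f_i(\theta)y_i(\theta,\sigma)$. By linear programming duality, $y_i$ maximizes it separately for each $\theta$. $\square$

**Definition 6 (stand-in mechanism)** *Given a turnout bound $p$, the center proceeds as follows.*

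1. *It secretly draws a non-empty set $L$ of agents to listen to, with*
$$\Pr(L=S)=(1-p)^{|S|-1}p^{N-|S|}/\Gamma_N(p),\qquad\text{where }0^0=1.$$
2. *When $i\in L$ reports $\hat\theta$ in period $\hat a$, it draws $\sigma\sim y_i(\hat\theta,\cdot)$ and enters $i$'s stand-in as $\sigma$ prescribes. Without a report, the stand-in is $\emptyset$.*
3. *It ignores each $i\notin L$, and draws an independent uniform $\zeta_i\in[0,1]$. Starting from 0, it lays out one interval for each $s\in\Theta_i$, in order of arrival time, of length*
$$g_i(s,z)=\big(f_i(s)-(1-p)D_i(s,z)\big)/p.$$
*The stand-in is the type whose interval contains $\zeta_i$, or $\emptyset$ if there is none.*
4. *It follows $\pi^*$ on the stand-ins.*
5. *An agent in $L$ that reported pays $\rho\,\hat v(k)$ at its reported departure, where*
$$\rho=\frac{E_{Q_i}[q_i(\sigma(z),z)\mid z^{\hat a}]}{E_{Q_i}[w(\hat\theta,\sigma,z)\mid z^{\hat a}]},\qquad\text{with }0/0=0.$$
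*All other agents pay nothing.*

We check that these steps are well defined. In step 1, the probabilities sum to one and $\Pr(i\in L)=1/\Gamma_N(p)$. Given $i\in L$, every other agent belongs to $L$ independently with probability $1-p$.

In step 3, we have $0\le g_i\le f_i/p$, so the intervals fit in $[0,1]$. The interval for $s$ is known by period $a(s)$, so this step can be performed online.

If $p<1$, every stand-in profile has positive probability under the $f_j$, so environments always lie in $Z_i$. If $p=1$, then $L$ is a singleton and $g_j=f_j$ does not refer to the environment. The one agent in $L$ again has its environment in $Z_i$.

In step 5, the numerator is at most the denominator. Otherwise, changing $\sigma$ to $\emptyset$ after the history $z^{\hat a}$ would give a plan in $\Sigma_i(\hat a)$ with a larger value in (2). Thus $\rho\in[0,1]$ and the mechanism is subsidy-free.

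The stand-ins react to one another, and it is not obvious that they have the intended distribution. The next lemma shows that they do, however one agent behaves.

Fix $i\in L$ and any strategy for $i$. Draw in advance a plan from $y_i(\hat\theta,\cdot)$ for every possible report $\hat\theta$. Let $\xi_i$ consist of these plans, $i$'s type, and $i$'s private randomization. Before $i$ reports it has no stand-in, so everything it sees in period $t$ is a function of $z^t$. Given $\xi_i$, whether and what it reports in period $t$ is therefore determined by $z^t$. Its stand-in is $\tau_i(z)$ for a plan $\tau_i\in\Sigma_i(a_i)$ determined by $\xi_i$.

**Lemma 2 (independence)** *Suppose that the agents other than $i$ are truthful. Given $i\in L$, the environment of $i$ has distribution $Q_i$ and is independent of $\xi_i$.*

**Proof.** For $j\ne i$, let $\xi_j$ consist of $j$'s membership in $L$, its type, its drawn plan and $\zeta_j$. Given $i\in L$, the variables $\omega,\xi_1,\dots,\xi_N$ are independent. Each $\xi_j$ determines a plan $\tau_j$, which is constant if $p=1$. For every fixed environment $z'$ of $j$ and every $s\in\Theta_j$,

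$$\Pr(\tau_j(z')=s)=(1-p)D_j(s,z')+p\,g_j(s,z')=f_j(s).\tag{3}$$

Taking complements gives the same equality for $s=\emptyset$.

The realized profile solves $s_j=\tau_j(\omega,s_{-j})$ for all $j$. It is the only solution: two solutions that agree on arrivals before $t$ agree on arrivals at $t$, by Definition 5.

Now fix $\omega$, $\xi_i$ and a profile $\bar s_{-i}$ of positive probability under the $f_j$. Put $\bar s_i=\tau_i(\omega,\bar s_{-i})$. By uniqueness, $s_{-i}=\bar s_{-i}$ holds exactly when $\tau_j(\omega,\bar s_{-j})=\bar s_j$ for every $j\ne i$. These events concern different $\xi_j$, so they are independent. By (3), their joint probability is $\prod_{j\ne i}f_j(\bar s_j)$. $\square$

**Theorem 3** *In an open market with turnout at most $p$, the stand-in mechanism is truthful and subsidy-free, and has welfare at least $V^*/\Gamma_N(p)$.*

**Proof.** If $i\notin L$, its behavior affects no decision and it pays nothing. It therefore suffices to compare strategies given $i\in L$.

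Fix $\xi_i$. By Lemma 2, $z\sim Q_i$. A report in period $\hat a$ is determined by $z^{\hat a}$. Conditioning on $z^{\hat a}$ in step 5 shows that the expected payment is $E_{Q_i}\,q_i(\tau_i(z),z)$. The agent's expected utility is thus the expression in (2), for its true type and the plan $\tau_i\in\Sigma_i(a_i)$. Reporting truthfully on arrival selects a maximizer, by Lemma 1.

Under truthful play, $i$'s expected value given $i\in L$ is the value of (1), which is at least $V_i^*$. Values are non-negative otherwise, and $\Pr(i\in L)=1/\Gamma_N(p)$. Summing over $i$ gives the bound. $\square$

Stalling is essential here. A plan can keep an agent's stand-in out of the system indefinitely, so the center offers every option that the agent could obtain by hiding. We next show that the resulting loss is necessary.

**Theorem 4** *For every $N\ge2$, $p\in(0,1]$ and $\gamma>0$, there are preparation instances with i.i.d. types and turnout $p$ such that, in an open market:*

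*(a) in one instance, every truthful budget-balanced mechanism has welfare at most $(1/\Gamma_N(p)+\gamma)V^*$;*

*(b) in another, every efficient truthful mechanism has deficit at least $(\Gamma_N(p)-1-\gamma)V^*$.*

**Proof.** Choose $\varepsilon\in(0,p)$, $\delta>0$ and an integer $J$, and put $r=p-\varepsilon$. An agent is null with probability $1-p$. Otherwise it has one of the following types.

- *Late* types $\ell_1,\dots,\ell_J$ arrive in period 2. Their probabilities $f(\ell_j)$ are proportional to $2^{-j}$ and sum to $\varepsilon$. Type $\ell_j$ values any variant at $u_j=1/(Jf(\ell_j))$.
- *Early* types $e_1,\dots,e_m$ are present in both periods and have probability $r/m$ each. Type $e_c$ values variant $c$ at $m\delta$ and the other variants at zero.

The values $u_j$ increase with $j$, and

$$\sum_jf(\ell_j)u_j=1,\qquad u_j\sum_{l\ge j}f(\ell_l)\le 2/J.\tag{4}$$

We choose $m$ last, so that $\delta'=\delta-u_J/m$ is positive and as close to $\delta$ as we wish.

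Preparing for an early agent is worth $\delta$. Preparing for an agent that is silent in period 1 is worth $1/(1-r)$, and such an agent exists with probability $1-r^N$. Hence $V^*\ge\Gamma_N(r)\ge1$.

Fix a truthful mechanism. Let $x_i(j,c)$ and $b_i(j,c)$ be the delivery probability and expected payment when $i$ reports $\ell_j$ and the shock is $c$. Put $x_i(0,c)=0$.

*Late agents pay little.* A late agent sees $c$, so its incentive constraints hold for each $c$ separately. We apply the usual single-parameter argument [11]. The constraints between adjacent types make $x_i(j,c)$ non-decreasing in $j$. The downward constraints and individual rationality give

$$b_i(j,c)\le\sum_{l\le j}u_l\big(x_i(l,c)-x_i(l-1,c)\big).$$

By (4), $\sum_jf(\ell_j)b_i(j,c)\le2/J$. So late agents pay at most $2N/J$ in total, in expectation.

*Welfare.* Put $x_i=\frac1m\sum_cx_i(J,c)$ and $X=\sum_ix_i$. Let $\alpha$ be the probability that the center prepares for an early agent. Late agents obtain expected value at most $X$, by monotonicity and (4). Early agents obtain at most $\alpha\delta$. Delivery requires preparation, so $x_i\le\Pr(k_1=i\mid i\text{ is silent in period }1)$. Therefore

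$$(1-r)X\le1-\alpha.\tag{5}$$

*Early agents keep the value of hiding.* Type $e_c$ can wait, report $\ell_J$ if the shock is $c$, and otherwise remain silent. Since $b_i(J,c)\le u_Jx_i(J,c)$, its utility is at least

$$\tfrac1m(m\delta-u_J)\,x_i(J,c)=\delta'x_i(J,c).\tag{6}$$

The total expected utility of early agents is thus at least $r\delta'X$. They pay their value minus their utility, so

$$\text{deficit}\ \ge\ r\delta'X-\alpha\delta-2N/J.\tag{7}$$

For (a), substitute (5) into (7). Budget balance gives

$$0\ \ge\ r\delta'X+(1-r)\delta X-\delta-2N/J\ \ge\ \delta'X-\delta-2N/J.$$

Welfare is therefore at most $\delta+(\delta+2N/J)/\delta'$. Take $\varepsilon$ and $\delta$ small, then $J$ large, then $m$ large. This bound approaches 1, while $V^*\ge\Gamma_N(r)$ and $\Gamma_N(r)$ approaches $\Gamma_N(p)$.

For (b), take $\delta=(1-\varepsilon)/(1-r)$. An efficient mechanism prepares for a silent agent whenever there is one, and delivers whenever that agent turns up. So $\alpha=r^N$, $X=\Gamma_N(r)$, and

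$$V^*=\Gamma_N(r)+\delta r^N\le\frac1{1-r}=\frac{\delta}{1-\varepsilon}.$$

Since $r\Gamma_N(r)-r^N=\Gamma_N(r)-1$, inequality (7) gives a deficit of at least

$$(1-\varepsilon)\big(\Gamma_N(r)-1\big)V^*-Nu_J/m-2N/J.$$

Take $\varepsilon$ small, then $J$ large, then $m$ large, and use $V^*\ge1$. $\square$

**Corollary 5** *In open markets with $N$ agents and turnout at most $p$, the best fraction of $V^*$ that truthful budget-balanced mechanisms can guarantee is exactly $1/\Gamma_N(p)$.*

The impossibility does not depend on letting agents adapt while they wait. Parkes and Singh consider only fixed misreports, but impose incentive constraints for all types and conditionally on the past. Suppose accordingly that incentive and participation constraints hold in every state, and that the type space contains a copy $e_c'$ of $e_c$ that arrives in period 2 and has probability zero. Type $e'_c$ obtains at least $(m\delta-u_J)x_i(J,c)$ when the shock is $c$, and at least zero otherwise. Type $e_c$ can commit to reporting $e_c'$, which again gives (6).

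Conversely, for $p=1$ the stand-in mechanism uses only one agent's report. It is then truthful whatever the agents know about each other's types.[1] The ratio $1/N$ is therefore exact under this notion as well.

## 5 The Sealed Stand-In Mechanism

In Theorem 4, early agents hide in order to see the shock. If they cannot see it, the center can choose their stand-ins at once, and an agent that wants none can release its claim.

Assume that the instance is excludable. For $\theta,s\in\Theta_i$ with $a(s)\ge a(\theta)$, let $\bar w(\theta,s)$ be the expected value to $\theta$ of agent $i$'s outcomes under $k^*(\omega,s,s_{-i})$. Here $(\omega,s_{-i})\sim Q_i$, and outcomes before period $a(s)$ are withheld. Add an option $\bot$, *declining*, which is worth zero.

Choose a distribution $y_i(\theta,\cdot)$ over these options for each $\theta$, so as to maximize $\sum_{\theta,s}f_i(\theta)y_i(\theta,s)\bar w(\theta,s)$ subject to

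$$D_i(s):=\sum_\theta f_i(\theta)y_i(\theta,s)\le f_i(s)\qquad(s\in\Theta_i).$$

The assignment $s=\theta$ shows that the value is at least $V_i^*$. As in Lemma 1, duality gives prices $q_i(s)\ge0$, with $q_i(\bot)=0$, under which every type is assigned only options that maximize $\bar w(\theta,s)-q_i(s)$. Define

$$G_i(s)=D_i(s)+f_i(s)y_i(s,\bot)\quad(s\in\Theta_i),\qquad G_i(\emptyset)=f_i(\emptyset).$$

This is a probability distribution with $G_i\le2f_i$. Hence $2f_i-G_i$ is also a probability distribution.

**Definition 7 (sealed stand-in mechanism)** *The center secretly listens to each agent independently with probability $1/2$, and follows $\pi^*$ on the following stand-ins.*

1. *If it listens to $i$ and receives the report $\hat\theta$, it draws $s\sim y_i(\hat\theta,\cdot)$. If $s\ne\bot$, the stand-in is $s$. The agent receives its outcomes from period $a(s)$ on, and pays the fraction $q_i(s)/\bar w(\hat\theta,s)$ of its reported value for them, with $0/0=0$.*
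2. *If the draw is $\bot$, the stand-in is $\hat\theta$. If the center listens to $i$ but receives no report, the stand-in is $\emptyset$.*
3. *If it does not listen to $i$, it draws the stand-in from $2f_i-G_i$.*

*All outcomes not granted in step 1 are withheld, and there are no other payments.*

**Theorem 6** *In a sealed market for an excludable instance, the sealed stand-in mechanism is truthful and subsidy-free, and has welfare at least $V^*/2$.*

**Proof.** Declining is always available, so $q_i(s)\le\bar w(\hat\theta,s)$ for every assigned option. The mechanism is therefore subsidy-free.

A truthful agent $j$ has a stand-in with distribution $\frac12G_j+\frac12(2f_j-G_j)=f_j$. These stand-ins are independent of each other and of the shocks. Since $i$ sees nothing, they and the shocks are also independent of $i$'s report.

If the center does not listen to $i$, its utility is zero. If it does, any strategy of type $\theta$ induces a lottery over $\bot$ and stand-ins $s$ with $a(s)\ge a(\theta)$, where silence counts as $\bot$. Option $s$ gives expected utility $\bar w(\theta,s)-q_i(s)$, and truthful reporting selects only maximizers. Finally, $i$'s expected value under truthful play is half the value of its program, and so is at least $V_i^*/2$. $\square$

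**Theorem 7** *For every $\gamma>0$ and all sufficiently large $N$, there is a preparation instance with one variant, i.i.d. types and $p=1$ in which every truthful budget-balanced mechanism has welfare at most $(1/2+\gamma)V^*$, even in a sealed market.*

**Proof.** Fix $\eta\in(0,1/2)$ and put $\varepsilon=\eta^2$. With probability $1-\varepsilon$, an agent is present in both periods and has value $1+\eta$. Otherwise it arrives in period 2. It then has the high value $1/\eta$ with conditional probability $\eta$, and the low value 1 otherwise. Preparing for a late agent is worth $2-\eta$, so

$$\big(1-(1-\varepsilon)^N\big)(2-\eta)\le V^*\le2.$$

Let $x_i$ be the probability that $i$ is served when it makes the low late report. That report costs at most $x_i$ in expectation. An early agent can imitate it, and so has utility at least $\eta x_i$. Budget balance bounds total expected utility by welfare, and every type's utility is non-negative. Hence $(1-\varepsilon)\eta\sum_ix_i\le2$. Low late types therefore contribute at most $\varepsilon\sum_ix_i\le2\eta/(1-\eta^2)$ to welfare.

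The other types contribute at most $1+\eta$. Indeed, preparing for an early agent yields at most $1+\eta$, and preparing for a late agent yields at most $\eta\cdot(1/\eta)=1$ in expectation from its high type. Take $\eta$ small and then $N$ large. $\square$

For $p=1$ and large $N$, sealing an excludable market thus raises the best guarantee from $1/N$ to $1/2$.

## 6 Discussion

In a known population, an agent that has not yet appeared holds a free option on the center's resources. We determined the worst-case cost of this option for a center that must break even. It is a factor $1+p+\cdots+p^{N-1}$ in open markets, and a factor 2 over all population sizes in sealed excludable markets.

Several questions remain. First, for $p<1$ the stand-in mechanism needs reports to stay private, and we do not know whether its guarantee survives if agents see each other's types. Second, Theorems 1 and 4 place the worst-case deficit of efficiency between $\Gamma_N(p)-1$ and $\min\{N-1,p/(1-p)\}$ times $V^*$. These agree at $p=1$ and, for fixed $p<1$, as $N\to\infty$, but we have not closed the gap in general. Third, the instances of Theorems 4 and 7 tie a resource to one named agent, and anonymous resources may permit better ratios. Finally, program (1) ranges over all plans, and we make no claim that it can be solved efficiently.

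## Footnotes

[1] The stand-in mechanism extends to types outside $\Theta_i$ by assigning each a plan that maximizes (2) at the same prices. These types have probability zero, so the proofs are unchanged.
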